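# Exponential series estimation of unbounded copula densities: sharp Kullback–Leibler exponents and a failure of AIC and BIC

Claude

*Autonomous unpublished manuscript*

**HIGHLIGHTS**

- We find the exact Kullback–Leibler exponent of the exponential series estimator of best degree for Gaussian, Clayton and bivariate Gumbel copulas.
- For these copulas the exponent is set by the corner with the least probability.
- For the Clayton and Gumbel copulas, no downward closed choice of basis improves it.
- Choosing a degree up to $n^{1/(d+2)}$ by AIC or BIC makes the loss diverge. A floor on the fitted density repairs this.

**ABSTRACT**

Chang and Wu estimate a multivariate density by transforming its margins and fitting the exponential of a polynomial to the copula density. We determine how well this can work for nonsingular Gaussian copulas, Clayton copulas with positive parameter and bivariate Gumbel copulas, independence excluded. The margins may be known or estimated at nearly the root-$n$ rate, for instance by ranks. With the best degree, the Kullback–Leibler loss of the copula estimator is $n^{-1/\kappa+o_p(1)}$, where $\kappa$ is the largest tail order among the corners of the unit cube. For a bivariate Gaussian copula with correlation $\rho$, the exponent is $(1-|\rho|)/2$. For the Clayton and Gumbel copulas, the lower bound covers every data-dependent downward closed basis. In all three families, if AIC or BIC chooses a degree up to $n^{1/(d+2)}$ in dimension $d$, the loss exceeds every fixed power of $n$ with probability tending to one. Adding a convex constraint to the same procedure gives loss at most $n^{-2/(d+2)+o_p(1)}$.

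*AMS subject classifications:* 62G07, 62G20, 62H12

*Keywords:* Copula; Exponential series estimator; Kullback–Leibler information criterion; Model selection; Tail order

## 1. Introduction

A joint density is determined by its margins and its copula, and the two can be estimated separately. Chang and Wu [4] study the estimator

$$
\hat f(x)=\hat c\big(\hat F_1(x_1),\dots,\hat F_d(x_d)\big)\prod_{j=1}^d\hat f_j(x_j), \tag{1}
$$

where $\hat c$ is an exponential series estimator (ESE) fitted to the transformed data. They measure accuracy by the Kullback–Leibler information criterion (KLIC) and compare models by AIC or BIC. One of their reasons for using the ESE is that kernel estimators behave badly when a copula density peaks at the boundary.

The KLIC theory of the ESE goes back to Barron and Sheu [2], with multivariate versions by Wu [13] and Butucea et al. [3]. It assumes a smooth, bounded log-density, which excludes the Gaussian, Clayton and Gumbel copulas. Other estimators have been analysed under weaker assumptions. Geenens et al. [8] give pointwise results for transformed kernel estimators, and Ngounou Bakam and Pommeret [12] study projection estimators of square integrable copula densities. We know of no KLIC rate for the ESE in any of these three families.

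This paper gives matching upper and lower bounds on the exponent. Suppose that the least likely corner cube of side $\delta$ has probability $\delta^{\kappa+o(1)}$. Under conditions that we verify for Gaussian, Clayton and bivariate Gumbel copulas, the ESE of best degree has KLIC $n^{-1/\kappa+o_p(1)}$. For a bivariate Gaussian copula with correlation $0.8$, the exponent is $1/10$, even with known margins.

Two effects produce this rate. A polynomial of degree $m$ cannot follow the log-density within distance $m^{-2}$ of the boundary, which costs about $m^{-2}$. Once $m$ exceeds $n^{1/(2\kappa)}$ by a power of $n$, the likelihood equations force very narrow peaks near the few observations in the emptiest corner. The fitted polynomial must then be hugely negative elsewhere. An information criterion detects the first effect and misses the second. When suitably large degrees are among the candidates, it selects a fit whose KLIC diverges.

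The second effect has a counterpart in numerical analysis. Coppersmith and Rivlin [6] bounded the growth of polynomials between equally spaced points. Cohen et al. [5] and Adcock et al. [1] related the stability of polynomial least squares to the sampling density. The univariate threshold in [1] has the same form as ours, and our use of Chebyshev polynomials follows that tradition. Those results concern the worst case of a linear problem, whereas we show that the likelihood maximizer itself blows up. In statistics, Hall [9] showed that sparse tails can govern the KLIC of kernel estimators and defeat likelihood cross-validation.

Section 2 defines the estimator and Section 3 gives its rates. Section 4 treats model selection, Section 5 the joint density, and Section 6 the three families. Section 7 states the limits of the results. All proofs are in the Appendix.

## 2. Estimator

Fix $d\ge2$. Let $X_1,\dots,X_n$ be iid with density $f$, marginal distribution functions $F_j$, marginal densities $f_j$ and copula density $c$. Put $U_i=(F_j(X_{ij}))_{j\le d}$ and let $P$ be its law. Write $D(g\|g')=\int g\log(g/g')$, and let $\|\cdot\|$ be the supremum norm on $[0,1]^d$.

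The statement $Y_n\le n^{s+o_p(1)}$ means that $\Pr(Y_n\le n^{s+\varepsilon})\to1$ for every $\varepsilon>0$. Lower bounds are read in the same way.

Define
$$
\theta(u)=\arccos(1-2u),\qquad \operatorname{dist}(u,v)=\max_j|\theta(u_j)-\theta(v_j)|.
$$

**Assumption 1.** The estimates $\hat F_j:\mathbb R\to[0,1]$ satisfy $\sup_x|\theta(\hat F_j(x))-\theta(F_j(x))|\le n^{-1/2+o_p(1)}$.

Known margins satisfy this assumption. So does the empirical distribution function multiplied by $n/(n+1)$. Indeed, binomial tail bounds on the quantile grid $k/n$ and monotonicity give
$$
|\hat F_j-F_j|\le C\{\sqrt{F_j(1-F_j)\log n/n}+\log n/n\}
$$
uniformly, with probability tending to one. This bounds the error in $\theta$ by $C\sqrt{\log n/n}$. Any distribution function that equals $i/(n+1)$ at the $i$th order statistic therefore qualifies too.

Let $\hat U_i=(\hat F_j(X_{ij}))_{j\le d}$ and $\hat P_nq=n^{-1}\sum_iq(\hat U_i)$.

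An *index set* is a finite nonempty $\Lambda\subset\mathbb N_0^d$ that is downward closed: $k\in\Lambda$ and $0\le k'\le k$ coordinatewise imply $k'\in\Lambda$. Let $\Pi_\Lambda$ be the span of the monomials $u^k$, $k\in\Lambda$. It is also the span of the corresponding products of Legendre polynomials. We write $\Lambda_m$ for either of the *complete* sets
$$
\Lambda_m^{\rm tot}=\{k:\textstyle\sum_jk_j\le m\},\qquad \Lambda_m^{\max}=\{k:\max_jk_j\le m\},
$$
and $\Pi_m$ for the space belonging to the second.

Call $p$ *normalized* if $\int e^p=1$. The ESE is $\hat c_\Lambda=e^{\hat p_\Lambda}$, where $\hat p_\Lambda$ maximizes $\hat P_np$ over normalized $p\in\Pi_\Lambda$. When it exists it is unique, and
$$
\int q\,\hat c_\Lambda=\hat P_nq\qquad(q\in\Pi_\Lambda). \tag{2}
$$
Put $D_\Lambda=D(c\|\hat c_\Lambda)$, with $D_\Lambda=\infty$ if the ESE does not exist.

## 3. Large sample properties

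Let $w(u_j)=u_j(1-u_j)$ and $w_*(u)=\min_jw(u_j)$.

**Assumption 2.** The density $c$ is positive and infinitely differentiable on $(0,1)^d$. For some $A$ and all $j$,
$$
w(u_j)\,|\partial_j\log c(u)|\le A\log(1/w_*(u)).
$$

**Assumption 3.** There is a $\kappa$ such that, as $\delta\to0$,
$$
\inf\{c(u):w_*(u)\ge\delta\}\ge\delta^{\kappa-d+o(1)},
$$
and the cube of side $\delta$ at some fixed corner of $[0,1]^d$ has probability at most $\delta^{\kappa+o(1)}$.

It follows that $\kappa\ge d$ and that every corner cube has probability at least $\delta^{\kappa+o(1)}$. Thus $\kappa$ is the largest tail order among the corners [10], or the reciprocal of the smallest Ledford–Tawn coefficient [11].

The last assumption says that $\log c$ is far from a polynomial on a box near the boundary.

**Assumption 4.** There are a nonempty $S\subset\{1,\dots,d\}$ and a $\sigma\ge1$ such that, for each integer $K\ge1$, one can find:

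- a multi-index $\alpha$ with at least two nonzero entries and $\alpha_j\ge K$ for $j\in S$;
- a constant $r\in(0,1/2)$;
- points $z=z(\delta)$ with $w_*(z)=\delta^{1+o(1)}$ and $w(z_j)=\delta^{1+o(1)}$ for $j\in S$,

for which, uniformly on $Z_\delta=\{u:|u_j-z_j|\le r\,w(z_j)\text{ for all }j\}$,
$$
c(u)\prod_jw(z_j)\ge\delta^{\sigma+o(1)},\qquad |\partial^\alpha\log c(u)|\prod_jw(z_j)^{\alpha_j}\ge\delta^{o(1)}.
$$

Let $\mathbf 1_S$ be the indicator vector of $S$. Let $\mathcal H_S$ consist of the index sets $\Lambda$ such that, for every $m$, $m\mathbf 1_S\in\Lambda$ implies $\Lambda_m^{\rm tot}\subset\Lambda$. This family contains all complete sets. If $S=\{1,\dots,d\}$, it contains every index set.

**Theorem 1.** *Suppose that Assumptions 1–3 hold.*

*(a) If $0<b<1/(2\kappa)$ and $m=\lfloor n^b\rfloor$, then $D_{\Lambda_m}\le n^{-2b+o_p(1)}$.*

*(b) Let $0<a\le1/2$ and $m=\lfloor n^{1/(2\kappa)+a}\rfloor$. With probability tending to one, $D_\Lambda\ge\exp(n^{a/2})$ for every index set $\Lambda\supset\Lambda_m^{\rm tot}$.*

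*(c) If Assumption 4 also holds, then $\inf_{\Lambda\in\mathcal H_S}D_\Lambda\ge n^{-\sigma/\kappa+o_p(1)}$.*

*(d) Let $0<b<1/d$. With probability tending to one, the ESE exists for every index set $\Lambda\subset\Lambda^{\max}_{\lfloor n^b\rfloor}$.*

*In particular, if Assumption 4 holds with $\sigma=1$, then*
$$
\inf_mD_{\Lambda_m}=n^{-1/\kappa+o_p(1)},\qquad \inf_{\Lambda\in\mathcal H_S}D_\Lambda=n^{-1/\kappa+o_p(1)}.
$$

The infima are taken after the data are drawn, so (c) covers selection rules that know $c$. Part (d) shows that the explosion in (b) begins while the estimator still exists.

## 4. Model specification

Fix $b$ and put $m=\lfloor n^b\rfloor$. A *candidate family* is a possibly random family of index sets contained in $\Lambda_m^{\max}$, at least one of which contains $\Lambda_m^{\rm tot}$. The basic example is $\{\Lambda_0,\dots,\Lambda_m\}$. Let $\hat\Lambda$ maximize
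$$
n\hat P_n\hat p_\Lambda-\lambda_n|\Lambda| \tag{3}
$$
over the family, where $0\le\lambda_n\le n^{o(1)}$. AIC has $\lambda_n=1$ and BIC has $\lambda_n=\frac12\log n$.

**Theorem 2.** *Suppose that Assumptions 1–4 hold, that the candidates belong to $\mathcal H_S$, and that*
$$
\frac{\sigma}{2\kappa}<b<\frac1d\Big(1-\frac\sigma\kappa\Big). \tag{4}
$$
*Then $\Pr(D_{\hat\Lambda}>n^B)\to1$ for every $B$.*

If $\sigma=1$ and $\kappa>d$, the interval (4) contains $b=1/(d+2)$.

The *floored* ESE maximizes $\hat P_np$ over $p\in\Pi_\Lambda$ subject to
$$
\int e^p\le1,\qquad p\ge-(\log n)^2.
$$
This is a convex program. Its solution is normalized, since adding a positive constant preserves the floor.

**Theorem 3.** *Suppose that Assumptions 1–3 hold, and let $b=1/(d+2)$. Let $\hat c$ be the floored ESE, either on $\Lambda_m$ or on a set chosen from a candidate family by applying (3) to the floored fits. Then*
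$$
D(c\|\hat c)\le n^{-2/(d+2)+o_p(1)}.
$$

When $\sigma=1$ and $\kappa>d$, this beats the ordinary ESE of every degree by a power of $n$.

## 5. The joint density

With known margins, $D(f\|\hat f)=D(c\|\hat c)$. The results also extend to estimated margins.

**Theorem 4.** *In the settings above, suppose also that each $\hat F_j$ is a distribution function with density $\hat f_j$, and define $\hat f$ by (1).*

*(a) The upper bounds of Theorems 1(a) and 3 hold for $D(f\|\hat f)$ after $\sum_jD(f_j\|\hat f_j)$ is added to their right sides.*

*(b) Theorem 2 holds for $D(f\|\hat f)$. So do Theorems 1(b) and 1(c), for index sets contained in $\Lambda^{\max}_{\lfloor n^\beta\rfloor}$ with any fixed $\beta<1/2$.*

## 6. Examples

**Proposition 1.** *Assumptions 2–4 hold with $\sigma=1$ and $\kappa>d$ for the following copulas.*

| Copula | $\kappa$ | $S$ | Exponent $1/\kappa$ when $d=2$ |
|---|---|---|---|
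| Gaussian, nonsingular correlation matrix $\Sigma\ne I$ | $\max_{s\in\{\pm1\}^d}s^\top\Sigma^{-1}s$ | one coordinate | $(1-\lvert\rho\rvert)/2$ |
| Clayton, parameter $\gamma>0$ | $d+(d-1)\gamma$ | all coordinates | $1/(2+\gamma)$ |
| Gumbel, $d=2$, parameter $\gamma>1$ | $1+\gamma$ | both coordinates | $1/(1+\gamma)$ |

*For the bivariate Gaussian copula with $0<|\rho|<1$, Assumption 4 also holds with $S=\{1,2\}$ and $\sigma=2/(1+|\rho|)$.*

In each family the exponent can be arbitrarily close to zero. The exponent $2/(d+2)$ guaranteed for the floored estimator does not depend on the strength of dependence.

Divergence does not require large models. If $d=2$, $\sigma=1$ and $\kappa>3$, then (4) allows $b<1/6$, so every candidate has $o(n^{1/3})$ parameters. This is the growth condition used for polynomials in [2]. It covers degree selection for Gaussian copulas with $|\rho|>1/3$, Clayton copulas with $\gamma>1$ and Gumbel copulas with $\gamma>2$.

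## 7. Concluding remarks

The lower bounds are asymptotic statements about the ESE at fixed copulas. They are not minimax bounds, and they do not contradict theorems that assume a bounded log-density.

Two questions remain open. First, we do not cover bases that are not downward closed, which the subset selection step of [4] may produce. Second, for the bivariate Gaussian copula, we only locate the best exponent over all downward closed bases between $(1-|\rho|)/2$ and $(1-|\rho|)/(1+|\rho|)$.

## Appendix. Proofs

### A.1. Preliminaries

Constants $C$ may depend on $c$, $d$ and the exponents fixed in each argument. Write $\theta_j=\theta(u_j)$, and let $\tilde\theta_j$ be the distance from $\theta_j$ to $\pi\mathbb Z$. Under $P$, each $\theta_j$ has density $\frac12\sin\theta_j=\sqrt{w(u_j)}\asymp\tilde\theta_j$.

A polynomial $p\in\Pi_m$ is an even trigonometric polynomial of degree at most $m$ in each $\theta_j$. The Markov and Bernstein inequalities [7] give
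$$
\|\partial p/\partial u_j\|\le2m^2\|p\|,\qquad \|\partial_\theta^\alpha p\|\le m^{|\alpha|}\|p\|.
$$

Let $\varphi(t)=e^t-1-t$. For normalized $p$, we have $D(c\|e^p)=\int\varphi(p-\log c)\,dP$. We use the elementary bounds
$$
\varphi(t)\ge\varphi(-|t|)\ge\tfrac13\min(t^2,|t|),\qquad |t|\le\varphi(t)+1, \tag{5}
$$
and their consequence
$$
\omega|t|\le\tfrac12\varphi(t)+\tfrac32\omega^2\qquad(0\le\omega\le1/6). \tag{6}
$$

If $w_*(u)=\delta$, Assumption 2 shows that $c$ varies by a bounded factor on the cube of side $\delta/\log(1/\delta)$ centred at $u$. Hence $c(u)\le C\{\log(1/\delta)/\delta\}^d$. Together with Assumption 3 and $P(w_*<\delta)\le4d\delta$, this gives
$$
|\log c|\le C\log(1/w_*),\qquad \int_{w_*<\delta}|\log c|\,dP\le C\delta\log(1/\delta). \tag{7}
$$

For a coordinatewise map $G(u)=(G_j(u_j))_j$ into $[0,1]^d$, put $|G|=\sup_u\operatorname{dist}(G(u),u)$. The map $\hat G_j=\hat F_j\circ F_j^{-1}$ satisfies $\hat U_i=\hat G(U_i)$ almost surely and $|\hat G|\le n^{-1/2+o_p(1)}$.

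Assumptions 1–3 are in force in Sections A.1–A.4.

**Lemma 1.** *Let $p\in\Pi_m$ be normalized, with $m\ge1$.*

*(a) We have $0\le\max p\le1+d\log(1+2dm^2\|p\|)$.*

*(b) If $|G|\le1/(4dm)$ and $\Delta\ge\max(0,-\int p\circ G\,dP)$, then $\|p\|\le Cm^C(1+\Delta)$. In particular, $\|p\|\le Cm^C\{1+D(c\|e^p)\}$.*

**Proof.** By Markov's inequality, $p\ge\max p-1$ on a cube of side $(1+2dm^2\|p\|)^{-1}$. Since $\int e^p=1$, part (a) follows.

By Bernstein's inequality, $|p|\ge\|p\|/2$ on a dist-ball of radius $1/(2dm)$. The concentric ball of half this radius is mapped into it by $G$, and has probability at least $m^{-C}/C$ by Assumption 3. Therefore
$$
\|p\|\le Cm^C\int|p\circ G|\,dP\le Cm^C(2\max p+\Delta).
$$
Insert (a) and use $\log(1+\|p\|)\le\|p\|^{1/2}$. For the last claim, take $G$ to be the identity and note that $\int c\log c\ge0$. ∎

If the ESE exists, then $\Lambda\subset\Lambda_{2n}^{\max}$. Otherwise $\prod_i(u_j-\hat U_{ij})^2$ would lie in $\Pi_\Lambda$ for some $j$, contradicting (2). Hence
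$$
\|\hat p_\Lambda\|\le Cn^C(1+D_\Lambda). \tag{8}
$$

### A.2. The two lower bounds

**Lemma 2.** *Let $0<a\le1/2$ and $m=\lfloor n^{1/(2\kappa)+a}\rfloor$. With probability tending to one, $\|\hat p_\Lambda\|\ge\exp(n^{2a/3})$ for every $\Lambda\supset\Lambda_m^{\rm tot}$ whose ESE exists.*

**Proof.** Reflections of coordinates preserve $\Pi_\Lambda$ and dist, so we may assume that the corner in Assumption 3 is the origin. Put $\delta=n^{(a/8-1)/\kappa}$ and $s(u)=d^{-1}\sum_ju_j$.

The cubes $[0,\delta/4]^d$ and $[0,8d\delta]^d$ each contain $n^{a/8+o(1)}$ of the $U_i$ in expectation. Also $|\hat G|=o_p(\sqrt\delta)$. With probability tending to one, therefore, some $\hat U_i$ has $s(\hat U_i)\le\delta$, and the number $N$ of indices with $s(\hat U_i)\le2\delta$ is at most $n^{a/4}$. Work on this event.

Let $k=\lfloor m/4\rfloor$, let $T_k$ be the Chebyshev polynomial, and define
$$
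W(u)=1+T_k\big(1+2\delta-s(u)\big)^2,\qquad V(u)=\prod_{i:\,s(\hat U_i)\le2\delta}(u_1-\hat U_{i1})^2 .
$$
For large $n$, both $W$ and $WV$ have total degree at most $m$. Where $s>2\delta$, we have $WV\le2$. Where $s\le\delta$, we have $W\ge\frac14e^{2k\sqrt\delta}$. Thus (2) gives
$$
\int W\hat c_\Lambda\ge\frac{e^{2k\sqrt\delta}}{4n},\qquad\int WV\hat c_\Lambda\le2. \tag{9}
$$

We have $|T_k'|\le k^2$ on $[-1,1]$ and $0\le T_k'\le k^2T_k$ on $[1,\infty)$. Hence every partial derivative of $\log(W\hat c_\Lambda)$ is bounded by $2k^2+8n^2\|\hat p_\Lambda\|$, and $k\le n$ because the ESE exists. By the first inequality in (9), $W\hat c_\Lambda\ge e^{2k\sqrt\delta}/(12n)$ on some cube of side
$$
\ell=\{10dn^2(1+\|\hat p_\Lambda\|)\}^{-1}.
$$
On at least half of this cube, $u_1$ is at distance at least $\ell/(4N)$ from every root of $V$. The second inequality in (9) now yields
$$
2\ge\frac{e^{2k\sqrt\delta}}{24n}\,\ell^d\Big(\frac{\ell}{4N}\Big)^{2N}.
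$$
Since $k\sqrt\delta\ge n^a$ for large $n$ and $N\le n^{a/4}$, we obtain $\log(1/\ell)\ge n^{3a/4}/C$. ∎

**Lemma 3.** *Suppose that Assumption 4 holds. Fix $\varepsilon,B>0$, put $\delta=m^{-2-\varepsilon}$, and take $Z_\delta$ for a fixed $K>(B+2d+1)/\varepsilon$. Let $p\in\Pi_\Lambda$, where $m\mathbf 1_S\notin\Lambda$ and $\|p\|\le m^B$. Let $|G|\le m^{-1-\varepsilon}$, let the functions $a_j$ be measurable, and put*
$$
t(u)=p(G(u))+\sum_ja_j(u_j)-\log c(u).
$$
*Then $\int_{Z_\delta}\varphi(t)\,dP\ge\delta^{\sigma+o(1)}$ as $m\to\infty$, uniformly in $\Lambda$, $p$, $G$ and the $a_j$.*

**Proof.** We may assume that the integral is finite. Then $t$ is integrable on $Z_\delta$, and by Fubini's theorem so is each $a_j$.

Let $L_j$ be the Legendre projection onto degrees less than $m$ in $u_j$. Its kernel is bounded by $m^2$. Since $\Lambda$ is downward closed, $\prod_{j\in S}(I-L_j)p=0$. Telescoping gives $p=\sum_{j\in S}p^{(j)}$, where $p^{(j)}$ has degree less than $m$ in $u_j$ and $\|p^{(j)}\|\le Cm^{B+2d}$.

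Put $\ell_j=rw(z_j)$, $x_j=(u_j-z_j)/\ell_j\in[-1,1]$ and $y_j=(G_j(u_j)-z_j)/\ell_j$. The bound
$$
|G_j(u_j)-u_j|\le|G|\sqrt{w(u_j)}+|G|^2
$$
gives $|y_j-x_j|\le m^{-\varepsilon/3}$ for large $m$.

By Taylor's theorem and Markov's inequality, $p^{(j)}\circ G$ is within
$$
(4m^2\ell_j)^K\|p^{(j)}\|=O(1/m)
$$
of a polynomial of degree less than $K$ in $y_j$, with coefficients depending on the other coordinates.

Fix a smooth probability density $\psi$ supported in $(-1,1)$. Its derivative $\psi^{(\alpha_j)}$ is orthogonal to $x_j^k$ for $k<\alpha_j$. The matrix $(\int_{-1}^1x_j^iy_j^k\,dx_j)_{i,k<\alpha_j}$ is within $O(m^{-\varepsilon/3})$ of a fixed invertible Gram matrix. We can therefore subtract from $\psi^{(\alpha_j)}$ a polynomial of size $O(m^{-\varepsilon/3})$ to obtain a function $\Psi_j$ orthogonal to $y_j^k$ for all $k<\alpha_j$.

Let $\Psi(x)=\prod_j\Psi_j(x_j)$, which is bounded. Then $\int\Psi\,(p\circ G)\,dx=O(1/m)$. Also $\int\Psi a_j\,dx=0$, because $\alpha$ has two nonzero entries. Integration by parts and (7) give
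$$
\int\Psi\log c\,dx=\pm\prod_j\ell_j^{\alpha_j}\int\partial^\alpha\log c\,\prod_j\psi(x_j)\,dx+O(m^{-\varepsilon/3}\log m).
$$
By Assumption 4 and continuity, $\partial^\alpha\log c$ has constant sign on $Z_\delta$, and this expression has absolute value at least $\delta^{o(1)}$.

The Lebesgue average of $|t|$ over $Z_\delta$ is thus at least $\delta^{o(1)}$. By (5) and Jensen's inequality, so is the average of $\varphi(t)$. Finally, $|Z_\delta|\inf_{Z_\delta}c\ge\delta^{\sigma+o(1)}$. ∎

### A.3. Approximation and sampling

**Lemma 4.** *For large $m$ there is a normalized $p_m$ of total degree at most $m$ with*
$$
\|p_m\|\le C\log m,\qquad D(c\|e^{p_m})\le m^{-2+o(1)}.
$$
*If $|G|\le1/m$, then also $\int|p_m\circ G-p_m|\,dP\le C|G|\log m$.*

**Proof.** Put $h_0=(\log m)^2/m$ and $\delta=\sin^2(h_0/2)$. Let $\bar u$ be the nearest point to $u$ in $[\delta,1-\delta]^d$. Regard $g(u)=\log c(\bar u)$ as an even periodic function of each $\theta_j$. By (7) and Assumption 2,
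$$
\|g\|\le C\log m,\qquad|\partial g/\partial\theta_j|\le\frac{C\log m}{h_0+\tilde\theta_j}. \tag{10}
$$

Let $J$ be a Jackson kernel of degree at most $m/d$. This is an even, nonnegative trigonometric polynomial with integral one and $\int_{-\pi}^\pi|v|^iJ(v)\,dv\le Cm^{-i}$ for $i=1,2$ [7]. Convolving $g$ with $J$ in each coordinate gives a polynomial $q$ in $u$ of total degree at most $m$.

A shift of $\theta_j$ by $v$ changes $h_0+\tilde\theta_j$ by a factor of at most $1+|v|/h_0$. Hence $q$ also satisfies (10), and for large $m$,
$$
|q-g|\le\frac{C\log m}{m}\sum_j\frac1{h_0+\tilde\theta_j}\le1.
$$
It follows that $\int(q-g)^2dP\le C(\log m)^3/m^2$. This also bounds the integral of $\varphi(q-\log c)$ over $[\delta,1-\delta]^d$.

On the remaining region $E$,
$$
\int_E\varphi(q-\log c)\,dP\le e\int_Ec(\bar u)\,du+\int_E(|q|+|\log c|)\,dP.
$$
The second term is at most $C\delta\log m$ by (7).

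For the first term, split $E$ according to which coordinates are clipped and on which side. Replace each clipped interval by the adjacent inner interval of length $\delta/\log m$. By Assumption 2, $c$ on the new region is within a bounded factor of $c(\bar u)$. The new region has probability at most $\delta$, since the margins are uniform. The first term is therefore at most $C\delta(\log m)^d$.

Set $p_m=q-\log\int e^q$. Then $\|p_m\|\le2\|q\|$, and $\log x\le x-1$ gives $D(c\|e^{p_m})\le\int\varphi(q-\log c)\,dP$. The last claim follows from (10) for $q$ and $\int\tilde\theta_j^{-1}dP<\infty$. ∎

We next separate the well sampled part of the cube. Fix $b,\varepsilon>0$ with $b+2\varepsilon<1/2$, and put
$$
m=\lfloor n^b\rfloor,\qquad h=n^{-b-\varepsilon},\qquad\tau=n^{-1/2+\varepsilon},\qquad\eta=n^{-1/2+\varepsilon/2},
$$
$$
\nu=h^{-d}\tau^2=n^{bd-1+(d+2)\varepsilon},\qquad R=n^{-2b}+\nu .
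$$
With probability tending to one, $|\hat G|\le\eta$. Since $d\ge2$, we also have $\eta\le(n^{-2b}\nu)^{1/2}\le R$.

Partition $[0,\pi]$ into two end intervals of length $\tau$ and further intervals whose length is comparable to $\min(h,\tilde\theta/\log n)$ at each of their points. There are $O(1/h)$ intervals, and $O(\log^2n)$ of them meet $\{\tilde\theta<h\}$. Their products are $O(h^{-d})$ boxes, which we identify with their images in the $u$ coordinates.

Call a box $Q$ *regular* if none of its sides is an end interval. By Assumption 2, the density $c\prod_j\sqrt{w(u_j)}$ of $(\theta_1,\dots,\theta_d)$ varies by a bounded factor on each regular box.

Call $Q$ *heavy* if it is regular and $P(Q)\ge\tau^2$. Every other box has probability at most $\tau^2$. The union $H$ of the heavy boxes therefore satisfies $P(H^c)\le C\nu$.

**Lemma 5.** *Fix $B>0$. With probability tending to one, the following holds for all normalized $p\in\Pi_m$ with $\|p\|\le n^B$ and $\hat P_np\ge\hat P_np_m-\nu$:*
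$$
\int_H\varphi(p-\log c)\,dP\le n^{o(1)}R, \tag{11}
$$
$$
D(c\|e^p)\le n^{o(1)}R+\int_{H^c}|p|\,dP, \tag{12}
$$
$$
\int_H|p\circ\hat G-p|\,dP\le n^{o(1)}R. \tag{13}
$$

**Proof.** Put $q=p-p_m$. Since $mh\le n^{-\varepsilon}$, Bernstein's inequality shows that on every $\theta$-cube of side $Ch$, both $p$ and $q$ are within $n^{-2}$ of their Taylor polynomials in $\theta$ of a fixed degree. This degree depends only on $B$ and $\varepsilon$.

For a heavy box $Q$, let $q_Q$ be the Taylor polynomial of $q$ at its centre. Let $A_Q$ be the $P$-average of $|q_Q|$ on $Q$, and let $\ell_Q$ be the shortest side of $Q$. Rescale $Q$ to $[-1,1]^d$. By equivalence of norms in a space of fixed dimension, the coefficients of $q_Q$ are then at most $CA_Q$ in absolute value. As $\eta=o(\ell_Q)$,
$$
|q_Q(\hat G(u))-q_Q(u)|\le CA_Q\,\eta/\ell_Q\qquad(u\in Q). \tag{14}
$$

Apply Bernstein's probability inequality to each rescaled monomial times $1_Q$, and take a union bound. With probability tending to one, all their sample means at the $U_i$ are within $C\sqrt{P(Q)\log n/n}$ of their expectations. In particular, each heavy $Q$ contains at most $2nP(Q)$ of the $U_i$. Summing over the heavy boxes and using (14), we obtain
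$$
\Big|\frac1n\sum_{i:\,U_i\in H}q(\hat U_i)-\int_Hq\,dP\Big|\le\int_H\omega|q|\,dP+Cn^{-2}, \tag{15}
$$
where, on $Q$,
$$
\omega=C\Big\{\sqrt{\frac{\log n}{nP(Q)}}+\frac\eta{\ell_Q}\Big\}.
$$
Here $\max\omega\to0$, and for large $n$,
$$
\int_H\omega^2dP\le Ch^{-d}\frac{\log n}n+C\eta^2(h^{-2}+\log^3n)\le\nu .
$$

With probability tending to one, at most $Cn\nu$ of the $U_i$ lie outside $H$. Lemmas 1(a) and 4 give $q\le C\log n$ everywhere. Since $\hat P_nq\ge-\nu$, (15) implies
$$
-\int_Hq\,dP\le\int_H\omega|q|\,dP+C\nu\log n. \tag{16}
$$

Write $t=p-\log c$ and $t_m=p_m-\log c$, and set
$$
\Delta_m=D(c\|e^{p_m}),\qquad I_1=\int_H\varphi(t)\,dP,\qquad I_2=-\int_Ht\,dP.
$$
By (6) and (5), respectively,
$$
\int_H\omega|q|\,dP\le\tfrac12I_1+\tfrac12\Delta_m+3\nu, \tag{17}
$$
$$
-\int_Ht_m\,dP=\Delta_m+\int_{H^c}t_m\,dP\le2\Delta_m+C\nu.
$$
Combining these with (16) gives $I_2\le\frac12I_1+3\Delta_m+C\nu\log n$. Normalization gives
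$$
I_1=\int_He^p-P(H)+I_2\le C\nu+I_2.
$$
Thus $I_1$ and $I_2$ are at most $C(\Delta_m+\nu\log n)$, which proves (11).

Next, $D(c\|e^p)=I_2+\int_{H^c}(\log c-p)\,dP$. By (7) with $\delta=1/n$, we have $\int_{H^c}|\log c|\,dP\le C\nu\log n$. This proves (12).

Finally, (14) and Lemma 4 bound the left side of (13) by $\int_H\omega|q|\,dP+C\eta\log n$. Apply (17). ∎

### A.4. Proofs of the theorems

**Proof of Theorem 1.** (a) Choose $\varepsilon$ with $2\kappa(b+\varepsilon)\le1-4\varepsilon$. Then $h^{2\kappa}\ge n^{2\varepsilon}\tau^2$. Hence $\nu\le h^{2\kappa-d}\le h^2$ and $R\le2n^{-2b}$.

Let $p$ maximize $\hat P_np$ over the compact set of normalized $p\in\Pi_{\Lambda_m}$ with $\|p\|\le n^B$. This set contains $p_m$, so Lemma 5 applies.

Call a box *inner* if it lies in $[h,\pi-h]^d$. Its sides are at least $h/(C\log n)$. By Assumption 3, its probability is at least $h^{2\kappa+o(1)}\ge n^\varepsilon\tau^2$, so it is heavy.

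For each box $Q$ that is not heavy, form an inner box $Q'$ by replacing every side not contained in $[h,\pi-h]$ with the nearest partition interval that is. Each $Q'$ arises at most $(\log n)^C$ times. The box $Q'$ and the $\eta$-neighbourhood $Q^+$ of $Q$ lie in a common cube of side $Ch$. Equivalence of norms for the Taylor polynomial of $p$ on this cube gives
$$
\sup_{Q^+}|p|\le(\log n)^C\Big\{1+\frac1{P(Q')}\int_{Q'}|p|\,dP\Big\}.
$$
On $Q'$, (5) and (7) give $|p|\le\varphi(p-\log c)+C\log n$. Multiply by $P(Q)\le\tau^2$, sum over $Q$, and use (11):
$$
\int_{H^c}(|p|+|p\circ\hat G|)\,dP\le(\log n)^C\Big\{\nu+n^{-\varepsilon}\int_H\varphi(p-\log c)\,dP\Big\}\le n^{o(1)}R. \tag{18}
$$

By (12), $D(c\|e^p)\le n^{-2b+o(1)}$. Lemma 1(b), whose constants do not depend on $B$, now gives $\|p\|<n^B$ if $B$ was chosen large enough. So $p$ is a local maximizer of the concave function $\hat P_np-\log\int e^p$. It is therefore a global maximizer, and $p=\hat p_{\Lambda_m}$.

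(b) Combine Lemma 2 with (8).

(c) Fix small $a,\varepsilon>0$ and let $m=\lfloor n^{1/(2\kappa)+a}\rfloor$. On the event in (b), take any $\Lambda\in\mathcal H_S$ with $D_\Lambda\le1$. Then $m\mathbf 1_S\notin\Lambda$. By (8), $\|\hat p_\Lambda\|\le m^B$ for a fixed $B$. Lemma 3, with $G$ the identity and $a_j=0$, gives $D_\Lambda\ge m^{-(2+\varepsilon)\sigma+o(1)}$ uniformly in $\Lambda$. Let $a$ and $\varepsilon$ decrease to zero.

(d) Let $m=\lfloor n^b\rfloor$ and $0\ne q\in\Pi_m$. Rescale $[1/4,3/4]^d$ to $x\in[-1,1]^d$, and scale $q$ so that $\max|q|=1$ on $[-1/2,1/2]^d$. Chebyshev's growth bound gives $|q|\le T_m(2)^d\le4^{md}$ on $[-1,1]^d$.

The maximum of $|q|\prod_j(1-x_j^2)^m$ on $[-1,1]^d$ is at least $(3/4)^{md}$. It is therefore attained where $\prod_j(1-x_j^2)\ge(3/16)^d$, which is bounded away from the boundary. By Bernstein's inequality for this product, $q$ has no zero in some subcube of side $1/(Cm)$.

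Since $b<1/d\le1/2$, with probability tending to one every such subcube contains some $\hat U_i$. Then no nonzero element of $\Pi_m$ vanishes at all the $\hat U_i$, so $\hat P_nq<\max q$ for every nonconstant $q\in\Pi_m$. The concave log-likelihood tends to $-\infty$ along every ray modulo constants, and hence attains its maximum. ∎

**Proof of Theorem 2.** By Theorem 1(d), all candidate fits exist with probability tending to one. By (8), it suffices to show that
$$
\Pr(\|\hat p_{\hat\Lambda}\|\le n^B)\to0\quad\text{for every }B. \tag{19}
$$

By (4), we can choose $b'>1/(2\kappa)$ with $2\sigma b'<\min(2b,1-bd)$. Put $m'=\lfloor n^{b'}\rfloor$ and $\delta=(m')^{-2-\varepsilon}$. Take $\varepsilon$ so small that $b+2\varepsilon<1/2$ and $\delta^\sigma\ge n^\varepsilon R$ for large $n$.

Work on the event of Lemma 2 for $m'$ and that of Lemma 5 for $m=\lfloor n^b\rfloor$. Suppose that $p=\hat p_{\hat\Lambda}$ has $\|p\|\le n^B$. Lemma 2 and $\hat\Lambda\in\mathcal H_S$ imply $m'\mathbf 1_S\notin\hat\Lambda$. Lemma 3, applied with $m'$, then gives
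$$
\int_{Z_\delta}\varphi(p-\log c)\,dP\ge\delta^{\sigma+o(1)}\ge n^{\varepsilon+o(1)}R. \tag{20}
$$

We check that $Z_\delta\subset H$. On $Z_\delta$, we have $w_*\ge\delta^{1+o(1)}>\tau^2$, because $\delta\ge\delta^\sigma\ge n^\varepsilon\tau^2$. So any box $Q$ containing a point $u\in Z_\delta$ is regular. Its $j$th side is at least $h\sqrt{w(u_j)}/C$. Therefore
$$
P(Q)\ge C^{-1}h^dc(u)\prod_jw(u_j)\ge h^d\delta^{\sigma+o(1)}\ge h^d\nu=\tau^2 .
$$

Some candidate space contains $p_m$, so (3) gives
$$
\hat P_np\ge\hat P_np_m-\lambda_n(m+1)^d/n\ge\hat P_np_m-\nu.
$$
Now (11) contradicts (20). This proves (19). ∎

**Proof of Theorem 3.** By Lemma 1(a), every normalized $p\in\Pi_m$ with $p\ge-(\log n)^2$ has $\|p\|\le(\log n)^2$ for large $n$. The floored fits therefore exist by compactness.

The polynomial $p_m$ satisfies the floor. As in the preceding proof, the fitted polynomial $p$ has $\hat P_np\ge\hat P_np_m-\nu$. By (12),
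$$
D(c\|e^p)\le n^{o(1)}R+C\nu(\log n)^2\le n^{-2/(d+2)+(d+2)\varepsilon+o(1)}.
$$
Here $\varepsilon>0$ is arbitrarily small. ∎

**Proof of Theorem 4.** If $\hat c=e^p$, then
$$
D(f\|\hat f)=\sum_jD(f_j\|\hat f_j)+\int c\log c-\int p\circ\hat G\,dP. \tag{21}
$$

(a) The last two terms sum to at most $D(c\|e^p)+\int|p\circ\hat G-p|\,dP$. On $H$, use (13). On $H^c$, use (18) for the ordinary ESE and $\|p\|\le(\log n)^2$ for the floored one.

(b) All degrees in question are at most $n^\beta$ for some $\beta<1/2$. By (21), Lemma 1(b) applies with $G=\hat G$ and $\Delta=D(f\|\hat f)$, with probability tending to one. So (8) holds for the joint loss. The extensions of Theorems 1(b) and 2 follow from Lemma 2 and (19).

For Theorem 1(c), put $a_j=\log(\hat f_j/f_j)\circ F_j^{-1}$ and $G=\hat G$. The function $t$ of Lemma 3 is then $\log(\hat f/f)$ in copula coordinates. Since $\hat f$ is a density, $\int e^t\,dP\le1$, and so $D(f\|\hat f)\ge\int\varphi(t)\,dP$. The proof of Theorem 1(c) now applies, because $|\hat G|\le m^{-1-\varepsilon}$ with probability tending to one when $a$ and $\varepsilon$ are small. ∎

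### A.5. Proof of Proposition 1

*Gaussian copula.* Let $x(u)$ be the standard normal quantile function, $x_j=x(u_j)$ and $\Omega=\Sigma^{-1}$. Then
$$
\log c=\text{const}-\tfrac12x^\top(\Omega-I)x.
$$
Normal tail bounds give $x(u)^2\le2\log(1/w(u))$ and $w(u)x'(u)\asymp(1+|x(u)|)^{-1}$. Assumption 2 follows.

Since $\Omega_{jj}\ge1$, the form $x^\top(\Omega-I)x$ is convex in each coordinate. Its maximum over a centred cube is attained at a vertex, so $c\ge\delta^{\kappa-d}/C$ on $\{w_*\ge\delta\}$. Averaging over sign vectors gives $\kappa\ge\operatorname{tr}\Omega>d$.

Let $s$ attain $\kappa$. Changing one sign cannot increase $s^\top\Omega s$, so $s_j(\Omega s)_j>0$ for all $j$. For $Y\sim N(0,\Sigma)$, the event $\{s_jY_j\ge|x(\delta)|\text{ for all }j\}$ thus implies $s^\top\Omega Y\ge\kappa|x(\delta)|$. As $s^\top\Omega Y$ has variance $\kappa$, this event has probability at most $e^{-\kappa x(\delta)^2/2}=\delta^{\kappa+o(1)}$. This proves Assumption 3.

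For Assumption 4, relabel so that $\Omega_{12}\ne0$. We have $x^{(K)}=q_K(x)(x')^K$, where $q_1=1$ and $q_{K+1}=q_K'+Kxq_K$. Each $q_K$ is a nonzero polynomial. Hence $w^K|x^{(K)}|=w^{o(1)}$ as $w\to0$.

Take $S=\{1\}$, $\alpha=(K,1,0,\dots,0)$, $r=1/4$ and $x(z_j)=\Sigma_{j1}x(\delta)$. Then
$$
\partial^\alpha\log c=-\Omega_{12}\,x^{(K)}(u_1)\,x'(u_2),
$$
which satisfies the derivative condition. At $z$, we have $x^\top\Omega x=x(\delta)^2$, so $c(z)\prod_jw(z_j)=\delta^{1+o(1)}$. On $Z_\delta$, each $x_j$ varies by $O(1)$, so $\log c$ varies by $O(\sqrt{\log(1/\delta)})$. Thus Assumption 4 holds with $\sigma=1$.

For $d=2$ and $S=\{1,2\}$, take $\alpha=(K,K)$, $x(z_1)=x(\delta)$ and $x(z_2)=\operatorname{sign}(\rho)\,x(\delta)$. Now $x^\top\Omega x=2x(\delta)^2/(1+|\rho|)$, and the same argument gives $\sigma=2/(1+|\rho|)$.

*Clayton copula.* Here
$$
c(u)=\text{const}\cdot\prod_ju_j^{-\gamma-1}\Big(\sum_ju_j^{-\gamma}-d+1\Big)^{-d-1/\gamma}.
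$$
With $\mu=\min_ju_j$, the bracket lies between $\mu^{-\gamma}$ and $d\mu^{-\gamma}$. So $u_j\partial_j\log c$ is bounded, and $c\ge\mu^{(d-1)\gamma}/C$. On the cube of side $\delta$ at $(0,1,\dots,1)$, we have $c\le C\delta^{(d-1)\gamma}$. Assumptions 2 and 3 follow.

As $\delta\to0$, the function $\log\{\delta^{d-1}c(\delta y)\}$ converges with all derivatives, locally uniformly on $(0,\infty)^d$. The limit is an additive function plus a nonzero multiple of $L(y)=\log\sum_jy_j^{-\gamma}$. It suffices to find $y$ with $\partial^{(K,\dots,K)}L(y)\ne0$, since we can then take $z=\delta y$ and $r$ small.

The derivative $\partial_1\cdots\partial_dL$ is a nonzero multiple of
$$
g(y)=\prod_jy_j^{-\gamma-1}\Big(\sum_jy_j^{-\gamma}\Big)^{-d}.
$$
As any one coordinate tends to infinity, $g$ and its derivatives in the other coordinates tend to zero. Suppose that $\partial^{(K-1,\dots,K-1)}g\equiv0$. Then $\partial_2^{K-1}\cdots\partial_d^{K-1}g$ is a polynomial in $y_1$ that tends to zero, so it vanishes. Repeating this in each coordinate gives $g\equiv0$, which is false.

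*Gumbel copula.* With $x_j=-\log u_j$ and $s=(x_1^\gamma+x_2^\gamma)^{1/\gamma}$, the copula is $e^{-s}$ and
$$
c=e^{x_1+x_2-s}(x_1x_2)^{\gamma-1}s^{1-2\gamma}(s+\gamma-1).
$$
Since $0\le\partial s/\partial x_j\le1$ and $s\ge x_j$, we have $|\partial\log c/\partial x_j|\le C(1+1/x_j)$. Assumption 2 follows from $1-u_j\le\min(1,x_j)$.

On $\{w_*\ge\delta\}$,
$$
c\ge C^{-1}(\min_jx_j)^{\gamma-1}(\max_jx_j)^{-\gamma}\ge\delta^{\gamma-1+o(1)}.
$$
The square of side $\delta$ at $(0,1)$ has probability $\delta-e^{-s}$, with $s$ evaluated at $u=(\delta,1-\delta)$. By concavity,
$$
\delta-e^{-s}\le\delta(s-x_1)\le\delta x_2^\gamma x_1^{1-\gamma}/\gamma\le C\delta^{1+\gamma}.
$$
This proves Assumption 3.

Finally, $\log\{\delta\,c(1-\delta y_1,1-\delta y_2)\}$ converges locally with all derivatives to an additive function plus a nonzero multiple of $\log(y_1^\gamma+y_2^\gamma)$. The latter differs from $L$ by an additive function, so the Clayton argument gives Assumption 4. ∎
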